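# A Short Proof for Differentially Private Fair Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Ghoukasian and Asoodeh on the privacy, fairness, and utility of their post-processing algorithm. Whatever noise is drawn, the algorithm only lowers predictions in one group and only raises them in the other. Any such rule exceeds the optimal amount of prediction changes by at most twice its own statistical parity gap. The utility guarantee therefore follows from the fairness guarantee and needs no error analysis of its own. The argument also lowers the constant in the utility bound from $5/2$ to $2$, which is best possible.

## I. Introduction

A classifier that makes decisions about people should reveal little about the individuals in its training data, and it should treat demographic groups evenly. Differential privacy (DP) [2] captures the first requirement by limiting the influence of any single record. Statistical parity [3] is one way to capture the second: it asks that all groups receive positive predictions at the same rate.

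Without privacy, parity can be enforced by post-processing. Zhao and Gordon [4] proved a lower bound on the sum of the group-wise errors of a fair classifier and constructed an optimal randomized rule. Xian, Yin, and Zhao [5] treated many groups and classes through optimal transport. Private post-processing has been studied for equalized odds [6], regression [7], multi-class classification [8], and federated learning [9].

Ghoukasian and Asoodeh [1] made a variant of the rule in [4] private by feeding it noisy estimates of the two positive rates. Their main result [1, Theorem 3] bounds its privacy loss, its parity gap, and its excess prediction changes. The later works [7]–[9] analyze different algorithms, and we know of no other proof of this theorem.

The longest part of the proof in [1] concerns utility. It expands the cost of the output in four error variables, bounds the optimal cost through a separate total variation argument, and then reconciles the two expressions. We show that this computation can be dropped. Table I compares the two proofs, and our contributions are the following:

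- We bound the excess prediction changes of any one-directional post-processing rule by twice its parity gap (Proposition 1). The proof involves no estimates, noise, or flipping probabilities.
- We deduce the full theorem of [1], for the same algorithm and with $2$ in place of $5/2$ (Theorems 2 and 3). The version in expectation follows as well (Proposition 4).
- We show that the constant $2$ cannot be lowered (Proposition 5). This is not needed for the main theorem.

**Table I. Ingredients of the two proofs**

| Step | Proof in [1] | This work |
|---|---|---|
| Privacy | Laplace mechanism, composition | Same |
| Estimation error | Union bound over four tails | Same |
| Parity gap | Expansion in four error variables | One subtraction |
| Utility | Second expansion, total variation bound, comparison of noisy and true rate differences | $\lvert z\rvert\ge z$, with equality for $z\ge0$ |
| Utility constant | $5/2$ | $2$ (optimal) |

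Several ingredients are due to others. Inequality (2) below is a signed form of the lower bounds in [4] and [1, Proposition 1]. Our observation is that the *noisy* output attains it with equality. Turning such an equality into a near-optimality bound is the classical Lagrange multiplier argument [10], and the fairness-aware excess risk of [11] is in the same spirit. Identity (3) is the one that [1] reaches by expansion. The privacy and tail estimates are the standard ones, also used in [1].

## II. Notation and Basic Definitions

Let $X\in\mathcal X$ be a feature vector and $A\in\{0,1\}$ a sensitive attribute, and let $\mu_a^X$ be the law of $X$ given $A=a$. For a possibly randomized classifier $g:\mathcal X\times\{0,1\}\to\{0,1\}$, put $g_a=g(\cdot,a)$. The symbols $\mathbb P_a$ and $\mathbb E_a$ refer to a fresh point $X\sim\mu_a^X$ and to the coins used at prediction time. As in [1], $U\le_\eta V$ means $\mathbb P(U>V)\le\eta$.

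**Definition 1** (Differential privacy [2], [12]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(M(D)\in S)\le e^{\varepsilon}\,\mathbb P(M(D')\in S)+\delta$$
for every event $S$ and all datasets $D,D'$ differing in one record.

**Definition 2** (Statistical parity [3]). The *signed gap* and the *statistical parity gap* of $g$ are
$$G(g)=\mathbb E_0[g_0]-\mathbb E_1[g_1],\qquad \Delta_{SP}(g)=|G(g)|.$$

A variable $L\sim\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, so $\mathbb P(|L|>u)=e^{-u/b}$ for $u\ge0$ and $\mathbb E|L|=b$. We use three textbook facts and no result of [1].

- *Laplace mechanism* [2]. If a real statistic changes by at most $s$ when one record is replaced, then releasing it with added $\mathrm{Lap}(s/\varepsilon)$ noise is $(\varepsilon,0)$-DP.
- *Composition and post-processing* [12]. Suppose mechanisms are run in sequence, and the $i$th is $(\varepsilon_i,\delta_i)$-DP for every fixed value of the earlier outputs. Then any function of their outputs is $(\sum_i\varepsilon_i,\sum_i\delta_i)$-DP.
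- *Hoeffding's inequality* [13]. The average of $k$ independent $[0,1]$-valued variables deviates from its mean by more than $u>0$ with probability at most $2e^{-2ku^2}$.

## III. Main Results

Let $h$ be the classifier to be post-processed, with positive rates $\alpha=\mathbb E_0[h_0]$ and $\beta=\mathbb E_1[h_1]$. Following [1], the cost of a classifier is its total probability of changing a prediction of $h$. An output $f$ is compared with all classifiers that are at least as fair:
$$
\mathrm{err}(g)=\mathbb P_0(g_0\ne h_0)+\mathbb P_1(g_1\ne h_1),\qquad
\mathrm{err}^*(f)=\inf_{g:\ \Delta_{SP}(g)\le\Delta_{SP}(f)}\mathrm{err}(g).
$$
We allow randomized competitors $g$. Allowing only deterministic ones can only increase $\mathrm{err}^*$, so our upper bounds hold under either convention.

The following proposition reduces utility to fairness.

**Proposition 1.** *If $f_0\le h_0$ and $f_1\ge h_1$ pointwise, or if both inequalities are reversed, then*
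$$\mathrm{err}(f)\le \mathrm{err}^*(f)+2\Delta_{SP}(f).$$

### A. Fair Post-Processing Without Privacy

We first consider the flipping rule of [1], [4] when it is run with arbitrary guesses $p,q$ for the rates $\alpha,\beta$.

> **Algorithm 1: Flipping with supplied rates**
>
> **Input:** A classifier $h$ and numbers $p,q\in[0,1]$. The steps are written for $p\ge q$. If $p<q$, exchange the roles of the two groups and of $p$ and $q$.
>
> 1. Set $m=\frac{p+q}{2}$, $r=\frac mp$, and $t=\frac{1-m}{1-q}$, reading $0/0$ as $1$.
> 2. In group $0$, keep every prediction $0$. Keep a prediction $1$ with probability $r$, and flip it otherwise.
> 3. In group $1$, keep every prediction $1$. Keep a prediction $0$ with probability $t$, and flip it otherwise.
>
> **Output:** The resulting randomized classifier $f$.

Since $q\le m\le p$, both $r$ and $t$ lie in $[0,1]$. The thresholds written in [1] are exactly $r=\frac{p+q}{2p}$ and $1-t=\frac{p-q}{2(1-q)}$. The case $0/0$ is left unspecified there, and any value in $[0,1]$ would serve in our proofs.

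**Theorem 2.** *For all $p,q\in[0,1]$, the output of Algorithm 1 satisfies*
$$\Delta_{SP}(f)\le|p-\alpha|+|q-\beta|\qquad\text{and}\qquad \mathrm{err}(f)\le\mathrm{err}^*(f)+2\Delta_{SP}(f).$$

In particular, the exact rates $(p,q)=(\alpha,\beta)$ give a perfectly fair classifier of minimum cost, as in [1, Theorem 2].

### B. Fair Post-Processing With Privacy

We now work in the setting of [1, Theorem 3]. The classifier $h$ is produced by an $(\varepsilon,\delta)$-DP learner. The post-processing dataset $D=(X_i,A_i,Y_i)_{i=1}^n$ has public, nonzero group sizes $n_0=n\theta$ and $n_1=n\bar\theta$, where $\bar\theta=1-\theta$.

For fairness and utility, $D$ is a fresh sample: given $h$ and the $A_i$, the $X_i$ are independent with laws $\mu^X_{A_i}$. This is implicit in [1], which separates the training and post-processing data and applies Hoeffding's inequality to the latter. The privacy guarantee does not use it.

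> **Algorithm 2: Private and fair classifier [1, Algorithm 2]**
>
> **Input:** The classifier $h$, the dataset $D$, and $\varepsilon_0,\varepsilon_1>0$.
>
> 1. Compute $\bar\alpha=\frac1{n_0}\sum_{i:A_i=0}h_0(X_i)$ and $\bar\beta=\frac1{n_1}\sum_{i:A_i=1}h_1(X_i)$.
> 2. Draw independent $L_a\sim\mathrm{Lap}\big(\frac1{n_a\varepsilon_a}\big)$ for $a=0,1$. Let $\tilde\alpha$ and $\tilde\beta$ be the projections of $\bar\alpha+L_0$ and $\bar\beta+L_1$ onto $[0,1]$.
> 3. Run Algorithm 1 with $(p,q)=(\tilde\alpha,\tilde\beta)$.
>
> **Output:** The resulting classifier $f$, denoted $h^*_{\varepsilon',\delta',\mathrm{Fair}}$ in [1].

**Theorem 3.** *For $\eta\in(0,1)$, let*
$$
B_\eta=\frac{\log(4/\eta)}{n_0\varepsilon_0}+\frac{\log(4/\eta)}{n_1\varepsilon_1}+\sqrt{\frac{\log(8/\eta)}{2n_0}}+\sqrt{\frac{\log(8/\eta)}{2n_1}}.
$$
*The output $f$ of Algorithm 2 has the following properties:*

- *(Privacy guarantee) It is $(\varepsilon+\varepsilon_0+\varepsilon_1,\delta)$-DP.*
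- *(Fairness guarantee) $\Delta_{SP}(f)\le_\eta B_\eta$.*
- *(Utility guarantee) $\mathrm{err}(f)\le_\eta\mathrm{err}^*(f)+2B_\eta$.*

The first two statements coincide with those of [1, Theorem 3]. The third implies the one stated there, which has $\frac52B_\eta$. The same improvement applies to the bounds in expectation of [1, Proposition 4].

**Proposition 4.** *Let $\bar B=\sum_{a=0}^1\big(\frac1{n_a\varepsilon_a}+\frac1{2\sqrt{n_a}}\big)$. The output $f$ of Algorithm 2 has the following properties:*

- *(Fairness guarantee) $\mathbb E[\Delta_{SP}(f)]\le\bar B$.*
- *(Utility guarantee) $\mathbb E[\mathrm{err}(f)]\le\mathbb E[\mathrm{err}^*(f)]+2\bar B$.*

The factor $2$ comes from overshooting. Noise can make the algorithm push a positive signed gap past zero to $-\gamma$. An equally fair competitor can stop at $+\gamma$ and save $2\gamma$. This happens often enough to rule out any smaller constant.

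**Proposition 5.** *For every $c<2$, there are an instance and an $\eta\in(0,1)$ for which the output of Algorithm 2 satisfies*
$$\mathbb P\big(\mathrm{err}(f)>\mathrm{err}^*(f)+cB_\eta\big)>\eta.$$

## Appendix

The first three proofs in Appendix A make up the entire proof of the main theorem. Appendix B shows that the constant is optimal.

### Appendix A

*Proof of Proposition 1.* By symmetry between the groups, assume $f_0\le h_0$ and $f_1\ge h_1$. For any classifier $g$, dropping the absolute values gives
$$
\mathrm{err}(g)=\mathbb E_0|h_0-g_0|+\mathbb E_1|g_1-h_1|\ \ge\ G(h)-G(g).\tag{2}
$$
For $g=f$ both differences are nonnegative, so equality holds. Hence, whenever $\Delta_{SP}(g)\le\Delta_{SP}(f)$,
$$
\mathrm{err}(f)-\mathrm{err}(g)\le G(g)-G(f)\le2\Delta_{SP}(f).\qquad\blacksquare
$$

*Proof of Theorem 2.* By symmetry, assume $p\ge q$. The positive rates of $f$ are $r\alpha$ and $1-t(1-\beta)$, so $G(f)=r\alpha+t(1-\beta)-1$. The choice of $r$ and $t$ gives $0=rp+t(1-q)-1$. Subtracting,
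$$
G(f)=r(\alpha-p)+t(q-\beta).\tag{3}
$$
The first claim follows because $r,t\in[0,1]$. The second is Proposition 1, since $f_0\le h_0$ and $f_1\ge h_1$. $\blacksquare$

*Proof of Theorem 3.*

- *Privacy.* For fixed $h$ and the public denominators $n_0,n_1$, replacing a record changes $\bar\alpha$ by at most $1/n_0$ and $\bar\beta$ by at most $1/n_1$. The two noisy averages are therefore $(\varepsilon_0,0)$-DP and $(\varepsilon_1,0)$-DP. The rule $f$ is a function of these averages and $h$, so composition gives the claim.

- *Fairness.* Projection onto $[0,1]$ cannot increase the distance to $\alpha$ or $\beta$. Theorem 2 thus gives
$$
\Delta_{SP}(f)\le|L_0|+|L_1|+|\bar\alpha-\alpha|+|\bar\beta-\beta|.\tag{4}
$$
Condition on $h$ and the $A_i$. Each term in (4) exceeds the corresponding term of $B_\eta$ with probability at most $\eta/4$, by the Laplace tail for the first two and Hoeffding's inequality for the last two. A union bound gives $\Delta_{SP}(f)\le_\eta B_\eta$.

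- *Utility.* On the event $\Delta_{SP}(f)\le B_\eta$, Theorem 2 gives $\mathrm{err}(f)\le\mathrm{err}^*(f)+2B_\eta$. $\blacksquare$

*Proof of Proposition 4.* We have $\mathbb E|L_a|=1/(n_a\varepsilon_a)$. An average of $n_a$ independent bits has variance at most $1/(4n_a)$, and hence mean absolute deviation at most $1/(2\sqrt{n_a})$. Now take expectations in (4) and in the second inequality of Theorem 2. $\blacksquare$

### Appendix B

*Proof of Proposition 5.* We may assume $c>0$. Choose $\alpha\in(\frac12,1)$ with $c\alpha<1$, and let $\beta=1-\alpha$. Then fix $\eta\in(0,1)$ small enough that $\frac12(\eta/4)^{c\alpha}>\eta$.

Let $X$ be uniform on $[0,1]$ in both groups, and take the data-independent classifier $h_0(x)=\mathbf 1[x\le\alpha]$, $h_1(x)=\mathbf 1[x\le\beta]$. Set $n_0=n_1=N$, $\varepsilon_0=N^{-3/4}$, and $\varepsilon_1=1$. Then $L_0=bZ$ with $b=N^{-1/4}$ and $Z\sim\mathrm{Lap}(1)$.

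Let $N\to\infty$, and write $o_P(1)$ for terms tending to $0$ in probability. The sampling errors and $L_1$ are all $b\cdot o_P(1)$. With probability tending to one, neither estimate is clipped and $\tilde\alpha>\tilde\beta$. Also $r=\frac1{2\alpha}+o_P(1)$. Identity (3) and the definition of $B_\eta$ give
$$
-2G(f)=b\,\big(Z/\alpha+o_P(1)\big),\qquad B_\eta=b\,\big(\log(4/\eta)+o(1)\big).
$$

In particular, with probability tending to one, both $\tilde\alpha>\tilde\beta$ and $\Delta_{SP}(f)\le\alpha-\beta$ hold. On this event, define the deterministic competitor
$$g_0(x)=\mathbf 1[x\le\beta+\Delta_{SP}(f)],\qquad g_1=h_1.$$
It has $G(g)=\Delta_{SP}(f)$, and both $f$ and $g$ attain equality in (2). Therefore
$$
\mathrm{err}(f)-\mathrm{err}^*(f)\ \ge\ \mathrm{err}(f)-\mathrm{err}(g)\ =\ \Delta_{SP}(f)-G(f)\ \ge\ -2G(f).
$$
Since $Z$ has a continuous law,
$$
\liminf_{N\to\infty}\mathbb P\big(\mathrm{err}(f)>\mathrm{err}^*(f)+cB_\eta\big)\ \ge\ \mathbb P\big(Z>c\alpha\log(4/\eta)\big)=\tfrac12(\eta/4)^{c\alpha}>\eta.
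$$
Any sufficiently large $N$ gives the required instance. $\blacksquare$
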